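# On Markov chains with shared uncertain parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the rates out of different states of a Markov chain vary independently in polytopes, the range of a stationary performance measure follows from linear programming. Queueing models seldom have this form, since their parameters occur in several states and constrain one another. We consider finite chains with a single recurrent class whose rates are sums of products of nonnegative affine functions of shared parameters, with coefficients that are uncertain state by state. Given a tree decomposition of width $k$, we compute both ends of the uncertainty interval to relative error $\varepsilon$, with exactly feasible parameter values, in time $(\kappa L/\varepsilon)^{O(k)}$. Here $L$ is the input length. The number $\kappa$ equals 1 if the parameters obey only interval and order constraints and each affine function contains one parameter. Under general linear constraints it is the largest ratio by which such a function can vary. Subchains of any size count towards $k$ only through their entry states, exit states and shared parameters. Under standard complexity assumptions, the exponent has the optimal order, and bounded treewidth is necessary and sufficient for a fully polynomial scheme on networks of subchains of bounded degree.

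**Keywords:** Markov chain; Parameter uncertainty; Approximation scheme; Treewidth; Linear programming; Queues with balking.

## 1 Introduction

A Markov model is usually specified through quantities such as arrival rates, service rates and joining probabilities. Each may govern many transitions, and what is known about them often has the form of relations: a longer queue is less attractive, or not all estimates are wrong at once. How large, and how small, can a steady-state performance measure be under such knowledge?

Blanc and den Hertog [5] answered this question for *column-wise* uncertainty, in which the rates out of each state vary independently of those out of all other states. A change of variables then makes the problem convex. They also showed where this method stops. It does not cover the M/M/1/K queue with uncertain arrival and service rates. Moreover, the requirement that joining probabilities decrease with the queue length makes the set of stationary distributions nonconvex, already for $K=3$.

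We show that these models belong to a large class for which the uncertainty interval can be approximated in polynomial time. The number of shared parameters is unrestricted. What matters is that the model can be taken apart along a tree, by cuts that involve few states and few parameters. The pieces may be column-wise uncertain chains of any size, so the polyhedral stationary problem of [5] is the case of one piece. The error is relative, which makes the result meaningful for small loss probabilities, and no mixing assumption is made.

Earlier work on dependent uncertainty is mostly negative. Evaluation under general convex uncertainty regions is strongly NP-hard [19], and reachability problems with shared parameters are complete for the existential theory of the reals [6, 13]. Polynomial algorithms are known for a fixed number of parameters [3] and for factor models with independently varying factors [9]. Parameter lifting [18, 11] drops the dependence and subdivides the parameter region, which in general takes a number of subregions exponential in the number of parameters. Small treewidth is used in [1] to speed up computations with known data.

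The two results closest to ours concern other problems. Bienstock and Muñoz [4] approximate polynomial programs of bounded treewidth, allowing a small violation of the constraints. This does not suffice for balance equations: a birth-death chain with two wells satisfies them up to an exponentially small error with all mass in the wrong well. Mauá, de Campos and Zaffalon [15] use multiplicative rounding to obtain an approximation scheme for credal networks of bounded treewidth. We borrow the idea of combining such rounding with dynamic programming. Its direct analogue for Markov chains would tabulate the matrix of passage probabilities across each cut. That gives an exponent $k^2$, and it breaks down for large column-wise pieces, where deciding whether a given matrix can occur includes the NP-hard problem of two disjoint directed paths [8].

Our method differs in two respects. First, it tabulates only the order and the rounded gaps of the solution of Poisson's equation. Neighbouring tables are then slightly inconsistent, but we show that the inconsistency can be charged to a small relative change of transition rates. Second, it measures errors in the parameters relative to the shape of the feasible region. This allows approximate local values to be combined into an exactly feasible point.

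Section 2 states the problem and the main theorem, and Section 3 proves it. Section 4 gives the lower bounds. Section 5 treats queueing models and a small-world model.

All input data are rational, and $L\ge2$ is the length of the input, including the accuracy $\varepsilon$. We write "poly" for a quantity bounded by a fixed polynomial in $L$, and call a rational number or vector *short* if its length is poly. Vertices of polyhedra and unique solutions of linear systems with short data are short, by the usual determinant bounds. Two nonnegative numbers are *within a factor* $\rho$ if each is at most $\rho$ times the other.

## 2 Markov chains with shared parameters

This section introduces the model and reduces it to the case of positive data.

### 2.1 Problem formulation

Consider a continuous-time Markov chain with $N$ states and transition rates

$$q_{ij}(\theta,u_i)=\sum_r u_{ir}\,m_{ijr}(\theta),\qquad i\ne j. \tag{1}$$

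A discrete-time chain is covered by taking its off-diagonal transition probabilities as rates.

The vector $u_i\ge0$ ranges over a nonempty polytope $\mathcal U_i$, independently for each state. This is the column-wise part of the uncertainty. We call $u=(u_i)$ a *vertex* if every $u_i$ is a vertex of $\mathcal U_i$.

The vector $\theta$ of *shared parameters* ranges over a nonempty polytope $\Theta$. All polytopes are given by linear inequalities. Each *term* $m_{ijr}$ is a nonnegative constant times a product, written out in full, of affine functions of $\theta$. We call these functions *factors*. There are two kinds of shared parameters, and no constraint involves both kinds.

* An *ordered parameter* lies in a given interval. Its other constraints have the form $\theta_a\le\theta_b$. A factor that contains it contains no other parameter and is nonnegative on the interval.
* The *general parameters* range over an arbitrary polytope $\Theta'$. Their factors are positive on $\Theta'$.

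Let $\kappa$ be the largest ratio $\max_{\Theta'}\ell/\min_{\Theta'}\ell$ over the factors $\ell$ of general parameters, with $\kappa=1$ if there are none. Thus $\kappa$ measures the uncertainty in a single factor. It does not restrict the ratios between different rates.

For vectors $c,g\ge0$ and stationary distribution $\pi$, the performance measure is

$$\phi(\theta,u)=\frac{c^T\pi}{g^T\pi}. \tag{2}$$

**Assumption A.** For all feasible $(\theta,u)$ the chain has a single recurrent class, and $g^T\pi>0$.

Put

$$\Phi^-(\theta)=\min_u\phi(\theta,u),\qquad \Phi^+(\theta)=\max_u\phi(\theta,u).$$

For fixed $\theta$, both values and the corresponding $u$ follow from the linear program (LP) of [5], with normalization $g^Tx=1$. The uncertainty interval is $[\min_\Theta\Phi^-,\ \max_\Theta\Phi^+]$.

To describe the structure of the model, call $(i,j)$ an *arc* if (1) contains a nonzero term. Partition the states into *blocks*. A state is a *port* if an arc enters it from another block. The *scope* of a block consists of its own ports, the ports entered by its arcs, and the shared parameters that occur in the rates out of its states.

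A *decomposition* is such a partition together with a rooted tree whose nodes $t$ carry sets $X_t$ of ports and shared parameters, called *bags*. We require that

1. each scope lies in some bag, and so do the parameters of each constraint of $\Theta$;
2. for each port or shared parameter, the nodes whose bags contain it form a nonempty subtree.

The decomposition has *width* at most $k$, where $k\ge1$, if all bags have at most $k$ elements. We assign each block to one node whose bag contains its scope. The coefficients $u_i$ and the states that are not ports do not count towards the width.

**Theorem 1** *Let a model (1), (2) satisfying Assumption A be given, with a decomposition of width at most $k$ and a number $\varepsilon\in(0,1)$. Let $\Phi$ be either $\Phi^+$ or $\Phi^-$. In time $(\kappa L/\varepsilon)^{O(k)}$ one can compute rational points $\theta^+,\theta^-\in\Theta$ such that*

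$$\Phi(\theta^+)\ge(1-\varepsilon)\max_\Theta\Phi,\qquad \Phi(\theta^-)\le(1+\varepsilon)\min_\Theta\Phi .$$

For fixed $k$ and polynomially bounded $\kappa$, this is a fully polynomial time approximation scheme (FPTAS).

**Remark 1** With $g$ the vector of ones, (2) gives stationary probabilities and moments. It also covers absorbing chains, provided absorption is certain for all feasible data. Add a state $o$, with rate 1 from each absorbing state to $o$ and from $o$ to the initial state. Then $\pi_j/\pi_o$ is the mean sojourn time in $j$ if $j$ was transient, and the probability of absorption in $j$ if it was absorbing. The width grows by at most 2. □

**Remark 2** The theorem includes $\max_\Theta\Phi^-$ and $\min_\Theta\Phi^+$. These are robust design problems, in which $\theta$ is a decision and $u$ is chosen by an adversary. For example, $\theta$ may describe randomized admission decisions that must be monotone in the queue length, or equal in states that the controller cannot distinguish. □

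### 2.2 Transformation to positive data

By the Markov chain tree theorem, a chain with a single recurrent class has

$$\phi=\frac{\sum_i c_iw_i}{\sum_i g_iw_i},\qquad w_i=\sum_{T}\prod_{(j,l)\in T}q_{jl}, \tag{3}$$

where $T$ runs over the spanning trees directed towards $i$. The numerator and denominator are affine in each $u_i$, so $\Phi^\pm(\theta)$ are attained at vertices. Formula (3) also gives the following known perturbation bound, cf. O'Cinneide [16].

**Lemma 1** *Suppose two chains on at most $N$ states have a single recurrent class, the same $c$ and $g$, and $g^T\pi>0$. If corresponding rates are within a factor $\rho$, then the values of $\phi$ are within a factor $\rho^{2N}$.*

The next lemma is the optimality condition of Markov decision theory, cf. [17].

**Lemma 2** *Let each state $i$ have finitely many options, each consisting of rates $q_{ij}$ and numbers $c_i\ge0$, $g_i>0$. Suppose every choice of one option per state gives an irreducible chain. Then $\phi\ge\gamma$ for all choices if and only if some vector $h$ satisfies*

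$$\sum_{j\ne i}q_{ij}(h_j-h_i)+c_i-\gamma g_i\ge0 \tag{4}$$

*for every state and every option. If the options are short and the number of states is poly, then $h$ can be taken short.*

**Proof** Multiplying (4) by $\pi_i$ and summing gives $c^T\pi\ge\gamma g^T\pi$.

Conversely, take a choice with the smallest value $\gamma^*\ge\gamma$. Since $\pi^T(c-\gamma^*g)=0$, there is a unique $h$ with $h_1=0$ that satisfies (4) with equality for this choice and for $\gamma^*$. Suppose another option at some state made the left side negative. Switching to it and summing as before would give a value below $\gamma^*$. So (4) holds for all options with $\gamma^*$, and hence with $\gamma$. □

Call the model *positive* if $c,g>0$, the arcs form a strongly connected graph, there is at least one port, and every arc has rate at least $\tau=2^{-\mathrm{poly}}$ for all feasible data. From now on, extra states may be designated as ports.

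**Lemma 3** *To prove Theorem 1, it suffices to find, for positive models and for both choices of $\Phi$, a point $\theta\in\Theta$ with $\Phi(\theta)\ge\max_\Theta\Phi/(1+\varepsilon/4)$ within the stated time.*

**Proof** Let $E$ be the set of all end points of the intervals of the ordered parameters. Given $\theta\in\Theta$, form $\theta^*$ by moving each ordered parameter to the nearest point of $E$, with ties resolved downwards. Form $\theta^\circ$ by moving each ordered parameter outside $E$ to the midpoint of its two neighbours in $E$. Both maps are monotone and fix $E$, so $\theta^*,\theta^\circ\in\Theta$.

At these two points every factor is zero or at least $2^{-\mathrm{poly}}$. When $u$ is a vertex, the same therefore holds for the numerator and the denominator of (3). Both are at most $2^{\mathrm{poly}}$ everywhere. Further, every factor satisfies $\ell(\theta)\ge\ell(\theta^*)/2$, and it vanishes at $\theta^\circ$ exactly when it vanishes at $\theta$. Hence there is $\beta=2^{-\mathrm{poly}}$ such that

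* the denominator of (3) is always at least $\beta$, by Assumption A;
* $\max_\Theta\Phi$ is zero or at least $\beta$;
* $\Phi(\theta)<\beta$ implies $\Phi(\theta^*)=0$, so that $\min_\Theta\Phi$ is also zero or at least $\beta$.

Add $\tau$ to the rate of every arc and to all entries of $c$ and $g$. The numerator and denominator change by at most $\tau2^{\mathrm{poly}}$. For a suitable $\tau=2^{-\mathrm{poly}}$, the value $\phi$ thus changes by at most $\varepsilon\beta/8$. By Assumption A the graph of arcs has a unique closed class. Delete the other states. If no port remains, make one state a port and put it in every bag. The model is now positive.

In a positive model, interchanging $c$ and $g$ replaces $\Phi^\pm$ by $1/\Phi^\mp$. So we can minimize as well as maximize within a factor $1+\varepsilon/4$. If the original optimum is at least $\beta$, the resulting $\theta$ has relative error at most $\varepsilon$. If the maximum is zero, every $\theta$ is optimal. If the minimum is zero, then $\Phi(\theta)<\beta$, and $\theta^*$ is optimal. We return the better of $\theta$ and $\theta^*$. □

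## 3 Markov chains of bounded width

In Sections 3.1–3.4 the model is positive. We look for $\theta$ together with a vector $h$ as in (4), describing both only locally and approximately.

For $\delta<1$ a power of two, let $\mathcal F(\delta,J)$ be the set of numbers $a2^e$ in $[2^{-J},2^J]$ with $a,e$ integers and $1/\delta\le a<2/\delta$. This set has $O(J/\delta)$ elements, and consecutive ones are within a factor $1+\delta$. Fix $\rho$ such that $\rho-1$ is the largest power of two not exceeding $\varepsilon/(50L^2)$.

### 3.1 Discretization of the parameters

A *selection* $z=(z^t)$ gives, at each node $t$, values to the parameters in $X_t$. Its *frozen chain* is obtained by evaluating the rates of each block at the vector $z^t$ of its node. The selection *represents* $\theta$ if, for all $u$, each frozen rate is within a factor $\rho$ of the rate at $\theta$.

**Proposition 1** *In time $(\kappa L/\varepsilon)^{O(k)}$ one can construct lists $Z_t$ of short vectors, and a compatibility relation between the lists of adjacent nodes, such that:*

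*(a) every $\theta\in\Theta$ is represented by a compatible selection from the lists;*

*(b) from every compatible selection one can compute, in polynomial time, a point $\theta\in\Theta$ that it represents.*

**Proof** Let $\delta$ be the largest power of two not exceeding $(\rho-1)/(8L)$. It is enough to achieve

$$|\ell(z^t)-\ell(\theta)|\le\delta\,\ell(\theta)+\zeta \tag{5}$$

for every factor whose parameters lie in $X_t$, with a sufficiently small $\zeta=2^{-\mathrm{poly}}$. Indeed, a term has at most $L$ factors, so a rate $q\ge\tau$ then changes by at most

$$\big((1+\delta)^L-1\big)q+\zeta2^{\mathrm{poly}}\le(\rho-1)q/2 .$$

We treat the two kinds of parameters separately and take products of the resulting lists.

*Ordered parameters.* Let $E$ be as in Lemma 3. Form a grid from $E$ by inserting, between consecutive points $e<e'$, the points $e+(e'-e)x$ and $e'-(e'-e)x$ for all $x\in\mathcal F(\delta,J)$ with $x\le\frac12$. The list $Z_t$ consists of the grid vectors that satisfy all constraints on the parameters within $X_t$. Compatibility means equality on common parameters. Then (b) is immediate.

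For (a), round all ordered parameters down to the grid. This preserves intervals and order. If $\theta_a=e+(e'-e)x$, then $x$ changes by at most $\delta\min(x,1-x)+2^{-J}$. A factor of this parameter is nonnegative at $e$ and $e'$, so

$$|\ell(e')-\ell(e)|\min(x,1-x)\le\ell(\theta_a).$$

This gives (5) for some $J=\mathrm{poly}$.

*General parameters.* Put $D=\Theta'-\Theta'$, a convex set symmetric about 0. For each inequality defining $\Theta'$, find a vertex that maximizes its slack, and let $\bar\theta$ be the average of these vertices. Each slack at $\bar\theta$ is at least $1/L$ times its maximum. Therefore

$$\bar\theta+D/L\subseteq\Theta'. \tag{6}$$

Let $\sigma=\delta/(\lceil\kappa\rceil L)$ and $\alpha=\sigma^2/(2L)$. Let $D_t$ be the projection of $D$ on the parameters in $X_t$. Choose, within $D_t$, a basis of its span in which all points of $D_t$ have coordinates in $[-2,2]$. This is an approximate barycentric spanner [2]. To find it, start from a basis of projected differences of vertices of $\Theta'$. As long as an LP finds such a difference with a coordinate outside $[-2,2]$, exchange it for the corresponding basis vector. Each exchange at least doubles the absolute determinant, so there are poly exchanges.

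Divide the coordinate cube into cells of side at most $\alpha/k$. For each cell, use an LP to find a short point $\vartheta\in\Theta'$, if one exists, such that the projection of $\vartheta-\bar\theta$ lies in that cell. Put $(1-\sigma)\vartheta+\sigma\bar\theta$ in $Z_t$. The list has $(k/\alpha)^{O(k)}$ elements, all stored as points of $\Theta'$.

For a node $t$ with parent $s$, call $z^s$ and $z^t$ compatible if

$$z^s=(1-\sigma)z^t+\sigma\eta\quad\text{on }X_s\cap X_t,\qquad\text{for some }\eta\in\Theta'. \tag{7}$$

This is an LP feasibility problem.

To prove (a), take at each node the point $\vartheta^t$ found for the cell of $\theta$, and the corresponding $z^t$. On $X_t$, the difference $\vartheta^t-\theta$ agrees with an element of $\alpha D$. Hence $z^t-\theta$ agrees there with an element of $2\sigma D$. On $X_s\cap X_t$, the difference $z^s-z^t$ agrees with $2\alpha d$ for some $d\in D$. So (7) holds with

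$$\eta=z^t+\frac{2\alpha}{\sigma}d=(1-\sigma)\vartheta^t+\sigma\Big(\bar\theta+\frac dL\Big),$$

which lies in $\Theta'$ by (6).

To prove (b), let $\lambda_t=(1-\sigma)^{\operatorname{depth}(t)}$. We construct points

$$\theta^t=\lambda_tz^t+(1-\lambda_t)\eta^t,\qquad\eta^t\in\Theta',$$

starting with $\theta^t=\eta^t=z^t$ at the root. For a child $t$ of $s$, take $\eta$ from (7) and set

$$\theta^t=\lambda_s\big((1-\sigma)z^t+\sigma\eta\big)+(1-\lambda_s)\eta^s .$$

By convexity this has the required form, and by (7) it equals $\theta^s$ on $X_s\cap X_t$. By the subtree property, the restrictions of the $\theta^t$ to their bags define a single vector $\theta$. Every constraint lies in a bag and every $\theta^t$ is feasible, so $\theta\in\Theta'$. Finally $1-\lambda_t\le L\sigma$.

In both (a) and (b), then, $z^t-\theta$ agrees on $X_t$ with an element of $L\sigma D$. A factor therefore changes by at most $L\sigma\max_{\Theta'}\ell\le\delta\ell(\theta)$, which is (5). □

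### 3.2 Discretization of the relative values

The entries of $h$ may be exponentially large, while exponentially small differences between them still matter. We therefore record differences only, each to a fixed relative precision.

A *profile* at node $t$ is a real vector $y^t$ indexed by the ports in $X_t$, with smallest entry 0, whose consecutive distinct values differ by elements of $\mathcal F(\rho-1,J')$. A bag without ports has the empty profile. The number $J'=\mathrm{poly}$ will be fixed in Section 3.4. A profile is determined by an ordering and at most $k-1$ gaps, so there are $(L/\varepsilon)^{O(k)}$ profiles.

Profiles at adjacent nodes $s,t$ are *compatible* if, for all common ports $i,j$,

$$y^s_j-y^s_i=\omega\,(y^t_j-y^t_i)\quad\text{for some }\omega\in[\rho^{-1},\rho].$$

**Proposition 2** *For compatible profiles at all nodes, there is a vector $h$ on the set of all ports such that, for every node $t$ and all ports $i,j\in X_t$,*

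$$y^t_j-y^t_i=\omega\,(h_j-h_i)\quad\text{for some }\omega\in[\rho^{-L},\rho^{L}].$$

**Proof** We define $h$ from the root downwards, with $\omega\in[\rho^{-d},\rho^d]$ at depth $d$. At the root take $h=y^t$.

At a node $t$ of depth $d\ge1$, the ports that already have a value are exactly those shared with the parent. On these ports the assignment $y_i^t\mapsto h_i$ is a well-defined increasing function. Its difference quotients lie in $[\rho^{-d},\rho^d]$, by compatibility and induction. Extend it to a function $f$ on the real line by linear interpolation, with slope 1 outside the given points. If there are no shared ports, let $f$ be the identity. All difference quotients of $f$ lie in the same interval. Put $h_i=f(y^t_i)$ for the remaining ports in $X_t$. □

### 3.3 Elimination of the blocks

Consider a frozen chain and a value of $u$. Start in a port $i$ and stop at the first jump into a port, possibly $i$ itself. Let $p_{ij}$ be the probability of stopping in $j$. Let $C_i$ and $G_i$ be the expected integrals of $c$ and $g$ up to that time. These quantities depend only on the rates of the block containing $i$, and $p_{ij}=0$ unless $j$ is in its scope.

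The *port chain* has rates $p_{ij}$, $i\ne j$, and vectors $C,G$ in place of $c,g$. It is irreducible. If $\nu$ is its stationary distribution, the renewal-reward theorem gives

$$\phi=\frac{C^T\nu}{G^T\nu}. \tag{8}$$

Let a block be assigned to node $t$, and let $z^t$, a profile $y=y^t$ and a number $\gamma$ be given. Consider the inequalities

$$\sum_jp_{ij}(y_j-y_i)+C_i-\gamma G_i\ge0\qquad\text{for all ports }i\text{ of the block}. \tag{9}$$

If $\Phi=\Phi^+$, the block *passes* when (9) holds for some vertex $u$. If $\Phi=\Phi^-$, it passes when (9) holds for every vertex $u$.

**Proposition 3** *For short $z^t$, $y$ and $\gamma$, whether a block passes can be decided in polynomial time.*

**Proof** We treat $\Phi^+$. For $\Phi^-$, minimize wherever we maximize and reverse the comparisons between value vectors.

Let $\mathcal I$ be the set of states of the block that are not ports, and put $b=c-\gamma g$. Define $v^u$ by $v^u=y$ on the ports and

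$$\sum_jq_{ij}(v^u_j-v^u_i)+b_i=0,\qquad i\in\mathcal I. \tag{10}$$

By conditioning on the first jump, the left side of (9) has the sign of

$$\sum_jq_{ij}(v_j^u-y_i)+b_i. \tag{11}$$

We first maximize $\sum_{i\in\mathcal I}v_i^u$. Let $x_i$ be the expected time spent in $i$ before a port is reached, summed over all initial states in $\mathcal I$. As in [5, Section 3.2], the substitution $\xi_i=x_iu_i$ makes the flows $f_{ij}=\sum_r\xi_{ir}m_{ijr}(z^t)$ linear. The problem becomes the LP

$$\max_{x\ge0,\ \xi}\Big\{\sum_{i\in\mathcal I}\Big(b_ix_i+\sum_{j\notin\mathcal I}f_{ij}y_j\Big)\ \Big|\ \sum_jf_{ij}-\sum_{j\in\mathcal I}f_{ji}=1,\ \ \xi_i\in x_i\,\mathcal U_i,\ \ i\in\mathcal I\Big\}.$$

Let $v$ be the value vector of an optimal solution. For any $u'$, substitute $v$ and the rates of $u'$ into the left side of (10), and call the result the residual. On $\mathcal I$, the difference $v^{u'}-v$ is the residual multiplied by the matrix of expected sojourn times under $u'$. That matrix is nonnegative with positive diagonal.

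A positive residual at one state would thus let us improve the objective by changing that state alone. So all residuals are nonpositive, and $v^{u'}\le v$ for every $u'$. By linearity, each $\mathcal U_i$ has a vertex with residual zero, so a vertex attains $v$.

It remains to maximize (11), with $v$ in place of $v^u$, over $u_i\in\mathcal U_i$ for each port $i$ of the block, and to check the signs. □

### 3.4 Proof of Theorem 1

A *label* at node $t$ is a pair $(z^t,y^t)$ of an element of $Z_t$ and a profile. A labelling of the tree is *valid for $\gamma$* if adjacent labels are compatible in both components and all blocks pass. Each node has $(\kappa L/\varepsilon)^{O(k)}$ labels. By Propositions 1 and 3, dynamic programming from the leaves finds a valid labelling, or shows that none exists, in time $(\kappa L/\varepsilon)^{O(k)}$.

Write $\Phi^*=\max_\Theta\Phi$. For a selection $z$, let $\Phi_z$ be the maximum or minimum over $u$, according to the choice of $\Phi$, of the measure of the frozen chain.

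*Step 1. If $\gamma\le\rho^{-4N}\Phi^*$, a valid labelling exists.*

Take a compatible selection $z$ that represents an optimal $\theta$. By Lemma 1, $\Phi_z\ge\rho^{-2N}\Phi^*$.

Give each port $i$ a set of options $(p_{i\cdot},C_i,G_i)$. For $\Phi^+$, take only the option given by one fixed optimal vertex of the frozen chain. For $\Phi^-$, take the options given by all vertices. We claim that every choice of options yields a port chain with value at least $\Phi_z$.

For $\Phi^+$ this is (8). For $\Phi^-$, different ports of one block may now use different vertices. Apply Lemma 2 to the whole frozen chain. It gives a vector satisfying (4), with $\Phi_z$ in place of $\gamma$, at all states and for all vertices. Integrating (4) up to the first jump into a port, by Dynkin's formula, shows that the same vector satisfies (4) for every option of every port. Lemma 2 now proves the claim.

Enlarge the option sets by allowing each $p_{ij}$ to be multiplied by any $\omega_{ij}\in\{1,\rho\}$. By Lemma 1, all choices still have value at least $\rho^{-2N}\Phi_z\ge\gamma$. The options are short, so Lemma 2 gives a short vector $h$ with

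$$\sum_j\omega_{ij}p_{ij}(h_j-h_i)+C_i-\gamma G_i\ge0 \tag{12}$$

for all of them. By linearity, (12) holds for all $\omega_{ij}\in[1,\rho]$.

Since $h$ is short, its nonzero differences have absolute values in $[2^{-J'},2^{J'}]$ for some $J'=\mathrm{poly}$ that can be fixed in advance. In each bag, sort the ports by $h$ and round every nonzero gap up to $\mathcal F(\rho-1,J')$. This multiplies each difference $h_j-h_i$ within the bag by a number in $[1,\rho]$. The resulting profiles are therefore compatible, and by (12) all blocks pass.

*Step 2. A labelling valid for $\gamma$ yields $\theta\in\Theta$ with $\Phi(\theta)\ge\rho^{-2N(L+1)}\gamma$.*

For $\Phi^+$, combine the vertices with which the blocks pass into one vertex $u$. This is possible because the blocks are disjoint. For $\Phi^-$, let $u$ be any vertex. In both cases (9) holds at every port.

Take $h$ from Proposition 2. It turns (9) into (12), with certain multipliers $\omega_{ij}\in[\rho^{-L},\rho^L]$. By Lemma 2, the port chain with rates $\omega_{ij}p_{ij}$ has value at least $\gamma$. By Lemma 1 and (8), the frozen chain has value at least $\rho^{-2NL}\gamma$. Hence $\Phi_z\ge\rho^{-2NL}\gamma$. Proposition 1(b) supplies $\theta\in\Theta$ represented by $z$, and Lemma 1 gives $\Phi(\theta)\ge\rho^{-2N}\Phi_z$.

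*Step 3. The choice of $\gamma$.*

The value $\Phi^*$ lies between the smallest and the largest ratio $c_i/g_i$. Try all $\gamma\in\mathcal F(\rho-1,J'')$, for a sufficiently large $J''=\mathrm{poly}$, and keep the largest that has a valid labelling. By Step 1 it is at least $\rho^{-4N-1}\Phi^*$. By Step 2 and $N\le L$,

$$\Phi(\theta)\ge\rho^{-9L^2}\Phi^*\ge\frac{\Phi^*}{1+\varepsilon/4}.$$

Lemma 3 completes the proof. □

### 3.5 States with many transitions

A state with arcs to many blocks creates a large scope. If the coefficients $u_i$ are known, this can be avoided, and the result takes a purely graph-theoretic form.

Let $\Gamma$ be the graph on all states and parameters in which the following sets are cliques: for each nonzero term $m_{ijr}$, the states $i,j$ together with its parameters; and for each constraint, its parameters.

**Corollary 1** *Suppose that Assumption A holds, that every $\mathcal U_i$ is a single point, and that $\Gamma$ has treewidth at most $w$, where $w\ge1$. Then the points in Theorem 1 can be found in time $(\kappa L/\varepsilon)^{O(w)}$, without a decomposition being given.*

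**Proof** A tree decomposition of $\Gamma$ with bags of size $O(w)$ can be found in time $2^{O(w)}\mathrm{poly}$ [7, Chapter 7]. By duplicating nodes, make all degrees at most 3.

If state $i$ occurs in $n_i$ bags, replace it by one copy at each of these nodes, all with the same $c_i$ and $g_i$. Link copies at adjacent nodes in both directions with a large rate $\Lambda$. Multiply each summand of (1) by $n_i$, and place it between the copies of $i$ and $j$ at a node whose bag contains its clique. Assumption A is preserved.

Let the copies at each node form a block. The new bag contains the old parameters and the ports among the copies at this node and its neighbours. This is a decomposition of width $O(w)$.

Let $\bar q=2^{\mathrm{poly}}$ bound the total rate out of any original state, and let $\Pi_i$ be the total stationary probability of the copies of $i$. The flow out of this set of copies equals the flow into it and is at most $n_i\bar q\,\Pi_i$. Since the links form a tree, the net flow over any link obeys the same bound. So the probabilities of linked copies differ by at most $n_i\bar q\,\Pi_i/\Lambda$. Each copy therefore has probability $\Pi_i/n_i$, up to a relative error $n_i^3\bar q/\Lambda$.

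Summing the balance equations over copies shows that $\Pi$ is stationary for the original chain with each summand of (1) perturbed by at most this relative error. By Lemma 1, some $\Lambda=2^{\mathrm{poly}}$ keeps the two measures within a factor $1+\varepsilon/8$ for all $\theta$. Apply Theorem 1 with accuracy $\varepsilon/8$. □

## 4 Limits of the approximation scheme

We first show that the condition on the width cannot be relaxed, even if every parameter is confined to one block.

Fix integers $\Delta\ge4$ and $p\ge6\Delta$. Let $H$ be a connected graph with at least one edge and maximum degree at most $\Delta$. An *$H$-network* is a model satisfying Assumption A with one block for each vertex of $H$, and with arcs only within blocks or between adjacent blocks. Each block has at most $p$ ports and at most $p$ parameters. These are ordered parameters with interval constraints only, and they occur in no other block. Thus $\kappa=1$.

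We use two results on binary constraint satisfaction. In this problem each vertex of a graph must receive a value from a finite domain, and each edge lists the permitted pairs of values.

* If the graphs are restricted to a recursively enumerable class of unbounded treewidth, the problem has no polynomial algorithm unless FPT = W[1] (Grohe [10]; see also [14]).
* On the $n\times n$ grid with domain size $M$, it cannot be solved in time $f(n)M^{o(n)}$ for any computable $f$, unless the exponential time hypothesis (ETH) fails. This holds already for the special case Grid Tiling [7, Chapter 14].

**Theorem 2** *(a) Assume FPT ≠ W[1], and let $\mathcal C$ be a recursively enumerable class of graphs $H$ as above. There is an FPTAS for $\max_\Theta\Phi^+$ on the $H$-networks with $H\in\mathcal C$ if and only if $\mathcal C$ has bounded treewidth.*

*(b) Under ETH, the running time in Theorem 1 cannot be improved to $f(k)(\kappa L/\varepsilon)^{o(k)}$ for any computable $f$.*

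**Proof** Take a tree decomposition of $H$ with bags of size at most $w+1$. Replace each vertex in a bag by the parameters of its block and the ports of that block and of its neighbours. This gives a decomposition of width at most $(w+1)(\Delta+2)p$. Theorem 1 now proves sufficiency in (a).

For the lower bounds, take a constraint problem on $H$ with nonempty lists. Identify its domain with the points $\frac12+\frac l{4M}$, $l=1,\dots,M$. Give each vertex $a$ a parameter $\theta_a\in[\frac12,\frac34]$. Choose a closed walk that traverses every edge once in each direction, and let $R$ be its length.

For a step $e$ from $a$ to $b$, create states $s_e,a_e^1,a_e^2$ in block $a$ and states $b_e^1,b_e^2,o_e$ in block $b$. Each block then has at most $6\Delta$ states. Let $e'$ be the next step. Every state has total rate 1. For $v\in\{a,b\}$, the rate from $v_e^1$ to $o_e$ is $\theta_v$, and the rate from $v^2_e$ to $v^1_e$ is $1-\theta_v$. The rates out of $s_e$ range over the convex hull, taken over the permitted pairs $(x_a,x_b)$, of

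$$s_e\to v_e^1:\ \frac{2x_v-1}4,\qquad s_e\to v_e^2:\ \frac14,\qquad s_e\to o_e:\ \frac{2-x_a^2-x_b^2}4 .$$

These five numbers are nonnegative and sum to at most 1. From each of the six states, the remaining rate leads to $s_{e'}$. Assumption A will hold because every round visits all states $s_e$.

For the pair $(x_a,x_b)$, the probability of visiting $o_e$ in a round is

$$\frac14\sum_{v\in\{a,b\}}\big[(2x_v-1)\theta_v+\theta_v(1-\theta_v)+1-x_v^2\big]=\frac12-\frac14\sum_{v\in\{a,b\}}(\theta_v-x_v)^2 .$$

Let $c$ indicate the states $o_e$ and let $g$ indicate the states $s_e$. Then $\phi$ is the average of these probabilities over the $R$ steps.

If the constraint problem is satisfiable, then $\max_\Theta\Phi^+=\frac12$. If it is not, then for every $\theta$ and every choice of pairs, some step has $|\theta_v-x_v|\ge1/(8M)$. Otherwise rounding $\theta$ to the domain would give a solution. In this case

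$$\max_\Theta\Phi^+\le\frac12-\frac1{256RM^2}.$$

Accuracy $\varepsilon=1/(256RM^2)$ separates the two cases. The first cited result gives necessity in (a). The $n\times n$ grid has an explicit decomposition of width $O(n)$, so the second gives (b). □

The dependence on $1/\varepsilon$ and on $\kappa$ cannot be made logarithmic either.

**Proposition 4** *Unless P = NP, the task in Theorem 1 cannot be performed in time polynomial in $L$ alone for width 6. This remains true if $\kappa=2$, and it remains true if $\varepsilon=\frac12$.*

**Proof** Take an instance of Subset Sum with positive integers $n_1,\dots,n_m\le W$, $m\ge2$, and integer target $0\le B\le\sum_an_a$. Use general parameters $\theta_a\in[0,1]$ and $S_a$, with

$$S_0=0,\qquad S_a=S_{a-1}+n_a\theta_a,\qquad S_m=B .$$

States $1,\dots,m$ form a directed cycle with rates 1. State $a$ also enters a side state $a'$ at rate $(\sigma+\theta_a)(\sigma+1-\theta_a)$, where $\sigma>0$, and $a'$ returns to $a$ at rate 1. Take blocks $\{a,a'\}$ and a path of bags containing the ports $1,a,a+1$ (cyclically) and the parameters $\theta_a,S_{a-1},S_a$. The width is at most 6, and $\kappa=1+1/\sigma$ is an upper bound for the ratios of the factors.

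The probability of the side states divided by that of the cycle is

$$\phi=\sigma(1+\sigma)+\frac1m\sum_a\theta_a(1-\theta_a).$$

If the instance has a solution, the minimum is $\sigma(1+\sigma)$. If not, every feasible $\theta$ has $\sum_an_a\min(\theta_a,1-\theta_a)\ge1$, so the minimum is larger by at least $1/(2mW)$. The cases are separated by $\sigma=1$ with $\varepsilon=1/(8mW)$, and also by $\sigma=1/(16mW)$ with $\varepsilon=\frac12$. □

## 5 Markovian queueing and small-world models

**Example 1** Consider the M/M/1/K queue with balking from [5, Section 5]. State $i\ge1$ has rate $\mu$ downwards and, if $i<K$, rate $\lambda\psi_{i-1}$ upwards. State 0 has rate $\lambda$ upwards. Let $\lambda$, $\mu$ and all $\psi_i$ lie in given nonnegative intervals, with $\mu$ bounded away from zero, and impose

$$1\ge\psi_0\ge\psi_1\ge\dots\ge\psi_{K-2}\ge0 .$$

The intervals may overlap, and those of the $\psi_i$ may contain zero.

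All parameters are ordered, and state 0 is always reachable. Take single states as blocks and the path of bags

$$X_i=\{i-1,\ i,\ i+1,\ \lambda,\ \mu,\ \psi_{i-1},\ \psi_i\},$$

omitting elements that do not exist. The width is at most 7 for every $K$. Theorem 1 gives an FPTAS for the uncertainty interval of each queue length probability and of the mean queue length. □

**Example 2** Consider a finite level-dependent quasi-birth-death process of the form (1) that satisfies Assumption A. Suppose it has $n$ phases, $d$ parameters common to all levels, and $r$ further parameters per level. Constraints may link the common parameters with those of three consecutive levels, which allows monotonicity, convexity and bounded increments.

In addition, allow $b$ linear constraints on the general parameters of all levels together. Each is made local by partial sums, as in Proposition 4. Budgets on the total absolute deviation from nominal values can be expressed in this way, using one auxiliary parameter for each deviation. Auxiliary parameters occur in no factor and do not affect $\kappa$.

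With levels as blocks, the width is $O(n+d+r+b)$, whatever the number of levels. Neither a product form nor monotonicity of the performance measure is needed. □

**Example 3** Let a system move through regimes $1,\dots,K$. In regime $t$ it is an arbitrary finite Markovian queueing network with column-wise polyhedral uncertainty. Its arrival rates are multiplied by $\lambda\psi_t$ and its service rates by $\mu$, with parameters constrained as in Example 1. The regime can change to $t\pm1$ only when the network is empty.

Each regime is a block with one port, so the width is again at most 7. Under Assumption A we obtain an FPTAS, although the transition graph may have arbitrarily large treewidth. □

**Example 4** The last section of [5] suggests studying mean hitting times in small-world models such as that of Higham [12]. Take a ring with states $0,\dots,n-1$. From $i\ne0$ the walk jumps to a uniformly chosen state with probability $\theta_i$. Otherwise it moves clockwise with probability $\psi$ and anticlockwise with probability $1-\psi$. Let $\psi$ lie in a subinterval of $[0,1]$. Let the $\theta_i$ lie in closed subintervals of $(0,1)$, with a prescribed sum.

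Use these probabilities as rates, but route the jumps through an auxiliary hub that enters each ring state at rate $1/n$. Let state 0 enter the hub at rate 1. The mean hitting time of 0, averaged over the initial states, is then $\sum_{i=1}^{n-1}\pi_i/\pi_0$. With partial sums for the constraint, $\Gamma$ has bounded treewidth. Corollary 1 approximates both extreme values in time polynomial in $L$, $\kappa$ and $1/\varepsilon$. □

## 6 Final remarks

Column-wise uncertainty is tractable because of convexity, and narrow models are tractable because little information crosses a cut. Theorem 1 shows that the two mechanisms can be combined. The LP of [5] handles the interior of each block, and $O(k)$ rounded numbers per cut suffice to coordinate the blocks, however ill-conditioned the balance equations are.

The results concern worst-case complexity. We have not optimized the constant in the exponent or implemented the algorithm, and a practical version would have to generate labels adaptively. We have treated polyhedral regions and measures of the form (2). Ellipsoidal regions and state probabilities at a fixed time, both also studied in [5], are outside the statement of Theorem 1.
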